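\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dFW}{\delta_{\mathrm{FW}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Exact Worst-Case Privacy of the\\ Shuffled Gaussian Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Permuting the weights of a neural network at random has been proposed as a way to reduce the noise in Differentially-Private Stochastic Gradient Descent (DPSGD). The proposal rests on a theorem of Yang, Ji and Xiang, under which the noise needed by the shuffled Gaussian mechanism vanishes as the dimension $d$ grows. We set out to simplify its proof, but the theorem is false: in an explicit example it certifies $\delta=10^{-60}$ while the true value exceeds $0.126$. We replace it by a necessary and sufficient condition under the same hypotheses, proved in a few lines. The worst-case guarantee is exactly that of the Gaussian mechanism without shuffling. We then show which part of the claim can be saved. For queries of norm at most $c'$ whose coordinates sum to zero, shuffling all coordinates does amplify privacy, and the optimal noise variance is $(1+o(1))\,c'^2/(2\log d)$ for fixed $\eps>0$ and $0<\delta\le1/4$. No approximation of lognormal sums is used.
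\end{abstract}

\section{Introduction}

Differential Privacy (DP) \cite{dwork} limits how much the output of an algorithm can depend on one record. In deep learning it is usually obtained through DPSGD \cite{abadi}, which clips gradients and adds Gaussian noise. The noise costs accuracy, so any further randomness that leaves the model intact is attractive.

Yang, Ji and Xiang \cite{yjx} propose one such source. The hidden units of a network can be reordered without changing its predictions, and they reorder them at random after each update. Their main theorem \cite[Thm.~6]{yjx} gives a closed-form condition for a noisy, randomly permuted vector in $\R^d$ to be $(\eps,\delta)$-DP. Their introduction calls the condition approximate, but the theorem states it as sufficient, and their experiments set the noise by it. For any fixed noise level, the condition is met once $d$ is large enough.

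A toy example shows the obstacle. Shuffling makes noisy copies of $(2,0)$ and $(-2,0)$ harder to tell apart, as illustrated in \cite{yjx}. It does nothing for $(1,1)$ and $(-1,-1)$. More generally, no permutation changes the sum of the coordinates, and an adversary can always compute that sum. Since DP is a worst-case notion, this is enough to refute the theorem.

\emph{We therefore do not prove the theorem of \cite{yjx} as stated, because no proof exists.} Our contributions are the following. First, we determine the exact guarantee under its hypotheses, for every group of permutations (Thm.~\ref{thm:exact}), and give counterexamples to the claimed one (Thm.~\ref{thm:false}). Second, we prove a dimension-dependent guarantee under one added hypothesis, that the query is centered (Thm.~\ref{thm:centered}). It recovers the rate $\sigma^2=O(1/\log d)$ asserted in \cite{yjx} and is asymptotically optimal (Thm.~\ref{thm:optimal}). Finally, we show that the predictions of a network trained by shuffled DPSGD gain no privacy from the shuffling (Thm.~\ref{thm:dpsgd}).

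\section{Related work}

We know of no other proof, and no earlier correction, of \cite[Thm.~6]{yjx}. The works closest to ours fall into three groups.

\textbf{Shuffling and random allocation.}
Mixtures of Gaussians with one randomly placed nonzero mean arise when users or batches are shuffled \cite{liew,chua} and when a record is allocated to a random training step \cite{bins,fs}. Chua et al.\ \cite{chua} show that shuffling batches can amplify privacy much less than was commonly assumed. Our Lemma~\ref{lem:spike} adapts their test, which thresholds the largest coordinate. Feldman and Shenfeld \cite{fs} prove nearly tight upper bounds for random allocation. There the analysis reduces to a single spike, whereas Thm.~\ref{thm:centered} treats the orbit of an arbitrary centered vector.

\textbf{Detection in Gaussian noise.}
The threshold $\sqrt{2\log d}$ for detecting one spike is classical, and so is the device of truncating a likelihood ratio, which we borrow; see Ingster \cite{ingster}. Han and Niles-Weed \cite{han} bound the distance between general permutation mixtures and product measures.

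\textbf{Brascamp--Lieb inequalities.}
Lemma~\ref{lem:bl} is a Gaussian case of the geometric Brascamp--Lieb inequality \cite{bl,ball} and is not new. The proof we include is the known heat-flow argument \cite{cll}, written with Brownian motion in the spirit of \cite{lehec}. Barthe \cite{barthe} and, recently, Paatur \cite{paatur} use the inequality to compare Gaussian maxima over frames. We apply it to the likelihood ratio of a shuffled vector.

\section{Preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\one$ is the all-ones vector, $Z$ is a standard normal variable, and $\Phi$ is its CDF.

\subsection{Differential Privacy}

For distributions $Q,Q'$ and $\eps\ge0$, let
\[
\Delta_\eps(Q,Q')=\sup_A\,[\,Q(A)-e^\eps Q'(A)\,].
\]
A mechanism is $(\eps,\delta)$-DP if $\Delta_\eps\le\delta$ for its output distributions on every ordered pair of adjacent datasets. Applying the same randomized map to $Q$ and $Q'$ cannot increase $\Delta_\eps$. This is the post-processing property.

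\begin{definition}[Admissible query]
Let $c,c'>0$. A query $f$ with values in $\R^d$ is admissible if $\|f(X)\|\le c'$ for all $X$ and $\|f(X)-f(X')\|\le c$ for all adjacent $X,X'$.
\end{definition}

Any two vectors of norm at most $c'$ and distance at most $c$ are the values of an admissible query on adjacent datasets: let the query depend only on whether one fixed record is present.

\subsection{Gaussian Distributions}

Put $D(\eps,0)=0$ and, for $\mu>0$,
\[
D(\eps,\mu)=\Phi\Big(\frac\mu2-\frac\eps\mu\Big)-e^\eps\,\Phi\Big(-\frac\mu2-\frac\eps\mu\Big).
\]
By Balle and Wang \cite{bw}, $D$ is increasing in $\mu$, and in any dimension
\begin{equation}\label{eq:gauss}
\Delta_\eps\big(\mathcal N(y,\sigma^2I),\mathcal N(y',\sigma^2I)\big)=D\Big(\eps,\frac{\|y-y'\|}{\sigma}\Big).
\end{equation}
Shifting the variable in the Gaussian tail integral gives
\begin{equation}\label{eq:tail}
\Phi(-a-t)\le e^{-t^2/2-at}\,\Phi(-a)\qquad(a,t\ge0).
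\end{equation}
In particular, $\Phi(-t)\le e^{-t^2/2}$.

\subsection{The Claimed Condition}

Let $q_1=e^{-\frac{dcc'}{(d-1)\sigma^2}}$ and $q_2=e^{-\frac{dc(c+c')}{(d-1)\sigma^2}}$. For $j=1,2$, set $N_j=1+(d-1)q_j$ and
\[
s_j^2=\log\Big[1+\frac{1+(d-1)q_j^2}{N_j^2}\big(e^{c^2/\sigma^2}-1\big)\Big].
\]
With $\zeta_1=-\log N_1$ and $\zeta_2=-\log N_2-c^2/\sigma^2$, define
\[
\dFW=\Phi\Big(\frac{s_1}2+\frac{\zeta_1-\eps}{s_1}\Big)-e^\eps\,\Phi\Big(\frac{s_2}2+\frac{\zeta_2-\eps}{s_2}\Big).
\]
The subscript refers to the Fenton--Wilkinson approximation from which the formula was derived. The claim of \cite[Thm.~6]{yjx} is that the shuffled Gaussian of any admissible query is $(\eps,\delta)$-DP whenever $\dFW\le\delta$. Dropping the second term and using $q_1\le1$, we have
\begin{equation}\label{eq:fw}
\dFW\le\Phi\Big(\frac{s_1}2-\frac{\eps+\log N_1}{s_1}\Big),\quad
s_1^2\le\frac{e^{c^2/\sigma^2}-1}{N_1}.
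\end{equation}

\section{Methodology}

We define the mechanism, compute its worst-case guarantee, and then turn to the queries for which shuffling helps.

\textbf{Motivation.}
A vector splits into a part that every permutation fixes and an orthogonal remainder. The fixed part passes through the shuffle unchanged and decides the worst case. The remainder is spread over many directions, and only it can be hidden.

\subsection{The Shuffling Mechanism}

Let $d\ge2$ and let $G$ be a group of $d\times d$ permutation matrices. We write $G=S_d$ when it contains all of them.

\begin{definition}[Shuffled Gaussian \cite{yjx}]
On input $y\in\R^d$, output $\mathcal M(y)=Py+z$, where $P$ is uniform on $G$ and $z\sim\mathcal N(0,\sigma^2I)$ is independent of $P$. The law of $\mathcal M(y)$ is denoted by $Q_y$.
\end{definition}

Let $V$ be the space of vectors fixed by $G$, and let $\Pi$ be the orthogonal projection onto $V$. Then $\one\in V$ and $\Pi P=P\Pi=\Pi$. A query is \emph{centered} if $\Pi f=0$. For $G=S_d$, this means that its coordinates sum to zero.

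\subsection{Shuffling Does Not Improve the Worst Case}

\begin{theorem}[Exact Privacy of Shuffled Gaussian]\label{thm:exact}
For all $y,y'\in\R^d$ and $\eps\ge0$,
\[
D\Big(\eps,\frac{\|\Pi(y-y')\|}\sigma\Big)\le\Delta_\eps(Q_y,Q_{y'})\le D\Big(\eps,\frac{\|y-y'\|}\sigma\Big).
\]
Hence, with $c_*=\min(c,2c')$, the shuffled Gaussian is $(\eps,\delta)$-DP for all admissible queries if and only if
\[
D(\eps,c_*/\sigma)\le\delta .
\]
\end{theorem}

\begin{proof}
The output $\mathcal M(y)$ has the law of $P(y+z)$, which is a post-processing of $y+z$. In turn, $\Pi\mathcal M(y)=\Pi y+\Pi z$ is a post-processing of $\mathcal M(y)$. Applying \eqref{eq:gauss} in $\R^d$ and in $V$ gives the two inequalities. Adjacent values of an admissible query are at distance at most $c_*$. For the admissible pair $\pm c_*\one/(2\sqrt d)$, both bounds equal $D(\eps,c_*/\sigma)$.
\end{proof}

The condition involves neither $d$ nor $G$. The upper bound is the comparison theorem \cite[Thm.~5]{yjx}, which is correct; its authors also note the post-processing argument.

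One might hope that the claimed condition fails only for differences close to a multiple of $\one$. The next lemma will rule this out. It uses the direction that \cite{yjx} identifies as the worst case.

\begin{lemma}[Spike test]\label{lem:spike}
Let $G=S_d$ and $u_i=(de_i-\one)/\sqrt{d(d-1)}$. Put $\mu=c'/\sigma$ and $\gamma=\min(c,c')/\sigma$. The vectors $y=\sigma\mu u_1$ and $y'=\sigma(\mu-\gamma)u_1$ form a centered admissible pair. For every $a\ge0$, with $K=e^{\mu^2/2+a\mu}$,
\[
\Delta_\eps(Q_y,Q_{y'})\ge\Phi(-a)\Big[1-e^\eps\Big(e^{-\gamma^2/2-a\gamma}+\frac dK\Big)\Big].
\]
\end{lemma}

\begin{proof}
The $u_i$ are zero-sum unit vectors with negative pairwise inner products, and $0<\gamma\le\mu$. The event $A=\{o:\max_i\ip o{u_i}>\sigma(\mu+a)\}$ is invariant under permutations, so we may take $P=I$. The term $i=1$ gives $Q_y(A)\ge\Phi(-a)$. Since $\ip{y'}{u_i}\le0$ for $i\ne1$, a union bound gives
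\[
Q_{y'}(A)\le\Phi(-a-\gamma)+(d-1)\Phi(-a-\mu).
\]
Apply \eqref{eq:tail} to both terms.
\end{proof}

\begin{theorem}[Failure of the Claimed Condition]\label{thm:false}
\mbox{}
\begin{enumerate}
\item[(a)] Let $c=c'=\sigma=\eps=1$ and $d\ge100$. Then $\dFW<10^{-60}$. Yet for every $G$, some admissible query is not $(1,0.126)$-DP. Each of its values can be taken to have $d$ distinct entries.
\item[(b)] Let $G=S_d$ and fix any $c,c',\sigma,\eps>0$. For all large $d$, we have $\dFW\le e^{-d}$, yet some centered admissible query is not $(\eps,e^{-d})$-DP.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Here $q_1\ge e^{-100/99}>1/3$, so $N_1>34$ and $\log N_1>3.5$. By \eqref{eq:fw}, $s_1<1/4$ and
\[
\dFW\le\Phi(1/8-18)<e^{-17^2/2}<10^{-60}.
\]
Choose a zero-sum vector $w$ with distinct entries and $\|w\|\le1/2$. The pair $w\pm\one/(2\sqrt d)$ is admissible, and its difference is a unit vector in $V$. By Thm.~\ref{thm:exact}, its divergence is exactly
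\[
D(1,1)=\Phi(-1/2)-e\,\Phi(-3/2)=0.1269\ldots
\]

(b) As $d\to\infty$, we have $N_1=\Theta(d)$. So \eqref{eq:fw} gives $s_1=O(d^{-1/2})$ and $\dFW\le e^{-\Omega(d\log^2d)}$. In Lemma~\ref{lem:spike} take $a=(2\log d)/\mu$. Then $K\ge d^2$ and the bracket tends to $1$. For large $d$ the divergence is therefore at least $\frac12\Phi(-a)=e^{-O(\log^2d)}>e^{-d}$.
\end{proof}

\textbf{Where the original argument breaks.}
The proof in \cite{yjx} replaces the optimal test event by a subset. This gives a lower bound on $\delta$, where an upper bound is needed. It then applies a lognormal approximation for independent summands to dependent ones, with no error estimate. Lastly, it discards vectors near the direction $\one$ as unlikely, although DP must cover them. By Thm.~\ref{thm:false}(b), excluding those vectors does not repair the statement.

\subsection{Privacy Guarantee for Centered Queries}

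Assume that $G$ is nontrivial. Let $r$ be the least dimension of a nonzero $G$-invariant subspace of $V^\perp$. This number takes over the role of the dimension.

For $G=S_d$ we have $r=d-1$. Indeed, a nonzero zero-sum vector has two unequal entries, and subtracting the vector with those entries swapped leaves a nonzero multiple of some $e_i-e_j$. The permutations of that vector span $V^\perp$. If instead $G$ reorders the $m$ hidden units of one multilayer perceptron, then $V^\perp$ is a direct sum of copies of the zero-sum subspace of $\R^m$. In that case $r=m-1$, however many weights there are.

\begin{theorem}[Amplification for Centered Queries]\label{thm:centered}
Let $\Pi f(X)=0$ and $\|f(X)\|\le c'$ for all $X$. For $\eps>0$ and $a\ge0$, put
\[
\mu=\frac{c'}\sigma,\quad K=e^{\mu^2/2+a\mu},\quad\kappa=1-\frac1{\cosh(\eps/2)}.
\]
The shuffled Gaussian of $f$ is $(\eps,\delta)$-DP if
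\begin{equation}\label{eq:centered}
\Phi(-a)+K\exp\Big(-\frac{\kappa r}{2K}\Big)\le\delta .
\end{equation}
\end{theorem}

The proof uses one lemma. It says that an average over the orbit of a centered vector has exponential moments no larger than those of an average of $r$ independent samples. We write $\E_P$ for the average over $P\in G$ alone.

\begin{lemma}[Orbit averages]\label{lem:bl}
Let $u\in V^\perp$ be a unit vector and $z\sim\mathcal N(0,I)$. For every bounded measurable $g:\R\to\R$,
\[
\E\exp\big(r\,\E_P\,g(\ip z{Pu})\big)\le\big(\E e^{g(Z)}\big)^r .
\]
\end{lemma}

A full proof is in Appendix~\ref{app:bl}.

\begin{proof}[Proof of Thm.~\ref{thm:centered}]
Rescale so that $\sigma=1$, and let $y,y'$ be any two values of $f$. Write $y=\nu u$, where $0\le\nu\le\mu$ and $u\in V^\perp$ is a unit vector. Put
\[
\ell(x)=e^{\nu x-\nu^2/2},\qquad h(x)=\ell(x)\,1_{\{x\le\nu+a\}}.
\]
Then $0\le h\le K$ and $\E h(Z)=\Phi(a)$. The density of $Q_y$ with respect to $\mathcal N(0,I)$ is $L(z)=\E_P\,\ell(\ip z{Pu})$. Its truncation $H(z)=\E_P\,h(\ip z{Pu})$ satisfies
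\[
0\le H\le\min(L,K),\qquad\E(L-H)=\Phi(-a).
\]
Define $L'$ and $H'$ from $y'$ in the same way. Then
\begin{align}
\Delta_\eps(Q_y,Q_{y'})&=\E(L-e^\eps L')_+\notag\\
&\le\E(L-H)+\E(H-e^\eps H')_+\notag\\
&\le\Phi(-a)+K\Pr(H>e^\eps H').\label{eq:split}
\end{align}

Let $n=r\Phi(a)/K\ge r/(2K)$. For real $\theta$ and $x\in[0,1]$, convexity gives $e^{\theta x}\le1+x(e^\theta-1)$. Hence Lemma~\ref{lem:bl} with $g=\theta h/K$ yields
\[
\E e^{\theta rH/K}\le\Big(1+\frac{\Phi(a)}K(e^\theta-1)\Big)^r\le e^{n(e^\theta-1)},
\]
and the same bound holds for $H'$. Take $p=1/(1+e^\eps)$ and $\theta=\eps/2$. The event in \eqref{eq:split} is $pH>(1-p)H'$. By the inequalities of Markov and H\"older, its probability is at most
\begin{align*}
&\E\Big[\big(e^{\theta rH/K}\big)^p\big(e^{-\theta rH'/K}\big)^{1-p}\Big]\\
&\quad\le\exp\big(n\,[\,pe^\theta+(1-p)e^{-\theta}-1\,]\big)=e^{-\kappa n}.
\end{align*}
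Substituting this into \eqref{eq:split} proves the theorem.
\end{proof}

For example, with $G=S_d$ and $d=10^8$, the choice $\sigma=c'/2$, $a=4.5$ gives $K=e^{11}$ and certifies $(1,10^{-5})$-DP.

\textbf{General queries.}
Suppose that $f$ is admissible and that $\Pi f$ has sensitivity at most $c_0$. The output is the sum of $\Pi f+\Pi z$ and the projection of $\mathcal M((I-\Pi)f)$ onto $V^\perp$, and these two parts are independent. Privacy parameters of independent releases add \cite[Thm.~3.16]{dr}. So under \eqref{eq:centered} the mechanism is
\[
\big(\eps+\eps_0,\ \delta+D(\eps_0,c_0/\sigma)\big)\text{-DP for every }\eps_0\ge0 .
\]

The next theorem shows that \eqref{eq:centered} is asymptotically sharp, even when $\delta$ is polynomially small in $d$.

\begin{theorem}[Optimal Noise]\label{thm:optimal}
Let $G=S_d$ and fix $c,c',\eps,\beta>0$. Let $\delta=\delta(d)\in[d^{-\beta},1/4]$, and define $a$ by $\Phi(-a)=\delta$. Let $\sigma_*$ be the infimum of the noise levels at which all centered admissible queries are $(\eps,\delta)$-DP. As $d\to\infty$,
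\[
\frac{c'}{\sigma_*}=\sqrt{2\log d+a^2}-a+o(1).
\]
In particular, $\sigma_*^2=\Theta(1/\log d)$, and for fixed $\delta$ we have $\sigma_*^2=(1+o(1))\,c'^2/(2\log d)$.
\end{theorem}

The proof compares Thm.~\ref{thm:centered} with Lemma~\ref{lem:spike} and is given in Appendix~\ref{app:opt}.

\section{Shuffled DPSGD}

\subsection{The Algorithm}

Consider \cite[Alg.~1]{yjx} when all weights take its shuffling branch. One step has the form $W_{t+1}=P_t\,U(W_t,S_t,z_t)$. The map $U$ computes gradients on the batch $S_t$, clips them individually and as a sum, adds the isotropic Gaussian noise $z_t$, and takes a descent step. The $P_t$ are independent and uniform on $G$. We assume that the loss is differentiable in the weights and invariant under $G$.

\begin{theorem}[Equivalence to Unshuffled Training]\label{thm:dpsgd}
Let $\widetilde W_T$ be the result of $T\ge1$ steps of the same algorithm, with the same initialization and noise level but no permutations. Then $W_T$ has the law of $P\widetilde W_T$, where $P$ is uniform on $G$ and independent of $\widetilde W_T$. In particular, if $G$ preserves the function computed by the network, the two trained functions have the same distribution.
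\end{theorem}

\begin{proof}
Each $R\in G$ is orthogonal and preserves the loss, so it commutes with taking gradients and with norm clipping. Thus $U(RW,S,Rz)=R\,U(W,S,z)$. Put $R_0=I$ and $R_{t+1}=P_tR_t$. Then $\widetilde W_t=R_t^{-1}W_t$ satisfies
\[
\widetilde W_{t+1}=U(\widetilde W_t,S_t,R_t^{-1}z_t).
\]
Conditionally on all the permutations, the vectors $R_t^{-1}z_t$ are independent Gaussians with the original law. So $(\widetilde W_t)$ is an unshuffled run, independent of the uniform matrix $R_T$.
\end{proof}

\subsection{Privacy Budget Accountant}

The accountant of \cite{yjx} composes per-step guarantees obtained from $\dFW$. By Thm.~\ref{thm:false}, it does not establish the privacy levels reported there. By Thm.~\ref{thm:dpsgd}, an attack that uses only predictions succeeds exactly as often as it does against unshuffled training with the same reduced noise. The audit in \cite{yjx} does not conflict with this, since an audit bounds the leakage only from below.

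Thm.~\ref{thm:centered} does not restore those privacy levels. The algorithm permutes the updated weights, so $c'$ would have to bound the weights and not only the gradient. The relevant parameter is $r$, not the number of weights. Moreover, the proof of Thm.~\ref{thm:centered} never uses adjacency. When its bound is strong, the output reveals little about the dataset as a whole.

\section{Conclusion}

The privacy condition claimed in \cite{yjx} is false. Under its hypotheses, the shuffled Gaussian has exactly the worst-case guarantee of the Gaussian mechanism, as two applications of post-processing show. The claimed decay of the noise variance as $1/\log d$ does hold for centered queries under full shuffling, and we have found its sharp constant. This amplification does not extend to the predictions of a network trained with weight shuffling.

\appendices

\section{Proof of Lemma~\ref{lem:bl}}\label{app:bl}

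\begin{proof}
The positive semidefinite matrix $\Sigma=\E_P[(Pu)(Pu)^\top]$ has trace $1$, has range in $V^\perp$, and commutes with $G$. Its top eigenspace is thus a nonzero invariant subspace of $V^\perp$ and has dimension at least $r$. Hence $\Sigma\preceq I/r$. For any $b:G\to\R$ and unit vector $v$, Cauchy--Schwarz gives
\[
\ip v{\E_P[b(P)Pu]}^2\le\E_P[b(P)^2]\;v^\top\Sigma v ,
\]
and therefore
\begin{equation}\label{eq:frame}
\big\|\E_P[b(P)Pu]\big\|^2\le\frac1r\,\E_P[b(P)^2].
\end{equation}

For $0\le t<1$, let $g_t(x)=\log\E e^{g(x+\sqrt{1-t}\,Z)}$. This function is smooth and bounded by $\sup|g|$. By the heat equation, $\partial_tg_t+\frac12g_t''=-\frac12(g_t')^2$. Let $B$ be a standard Brownian motion in $\R^d$. Each $B^P_t=\ip{B_t}{Pu}$ is a standard Brownian motion in $\R$. Put
\[
Y_t=r\,\E_P\,g_t(B^P_t),\qquad\xi_t=r\,\E_P[g_t'(B^P_t)Pu].
\]
It\^o's formula gives
\[
dY_t=\ip{\xi_t}{dB_t}-\frac r2\,\E_P[g_t'(B^P_t)^2]\,dt .
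\]
So the drift of $e^{Y_t}$ is $\frac12e^{Y_t}\big(\|\xi_t\|^2-r\,\E_P[g_t'(B^P_t)^2]\big)$, which is nonpositive by \eqref{eq:frame}. Being bounded, $e^{Y_t}$ is a supermartingale, and
\[
\E e^{Y_t}\le e^{Y_0}=\big(\E e^{g(Z)}\big)^r .
\]
Finally, $e^{g_t(B^P_t)}$ is the conditional expectation of $e^{g(B^P_1)}$ given the path up to time $t$. It therefore tends to $e^{g(B^P_1)}$ almost surely as $t\uparrow1$. Bounded convergence gives the lemma with $z=B_1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:optimal}}\label{app:opt}

\begin{proof}
The range of $\delta$ gives $1/2<a\le\sqrt{2\beta\log d}$. Thus $\mu_0=\sqrt{2\log d+a^2}-a$ is $\Theta(\sqrt{\log d})$. Fix $t\in(0,1/2]$ and set
\[
\mu_\pm=\mu_0\pm2t,\qquad a_\pm=a\mp t,\qquad\Lambda=e^{t(\mu_0+2a)}.
\]
Since $\mu_0^2/2+a\mu_0=\log d$, expanding gives
\[
K_\pm:=e^{\mu_\pm^2/2+a_\pm\mu_\pm}=d\,\Lambda^{\pm1}.
\]
Also $\Lambda\ge e^{t\sqrt{2\log d}}$, which grows faster than any power of $\log d$.

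At $\sigma=c'/\mu_-$, apply Thm.~\ref{thm:centered} with parameter $a_-$ and $r=d-1\ge d/2$. By \eqref{eq:tail}, the left side of \eqref{eq:centered} is at most
\[
e^{-t^2/2}\delta+d\,e^{-\kappa\Lambda/4}.
\]
The second term is $o(d^{-\beta})$, so the sum is at most $\delta$ for large $d$.

At $\sigma=c'/\mu_+$, apply Lemma~\ref{lem:spike} with parameter $a_+$. Here $\gamma=\mu_+\min(c/c',1)\to\infty$ and $d/K_+\to0$. By \eqref{eq:tail}, $\Phi(-a_+)\ge e^{t^2/2}\delta$. The divergence is therefore at least $(1-o(1))e^{t^2/2}\delta$, which exceeds $\delta$ for large $d$.

Increasing $\sigma$ amounts to adding independent noise, which is post-processing. Hence $\mu_-\le c'/\sigma_*\le\mu_+$ for large $d$. Since $t$ can be arbitrarily small, the theorem follows.
\end{proof}

\end{document}
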